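# Regret vs. Bandwidth Trade-off with Caches and Coding: Menus Are Asymptotically Optimal for Exchangeable Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A server recommends one of $M$ messages to each of $N$ users per timeslot, using $\tau$ broadcast transmissions and user caches of size $C$. We assume exchangeable contexts redrawn in every timeslot, long messages, zero-error decoding and free control information. Payoffs and codes are arbitrary.

We prove a separation theorem: for fixed $M,\tau,C$ and $N\to\infty$, the least regret per user is attained by offering all users a common menu. For i.i.d. contexts it is the regret of the best fixed menu of $F^*$ messages, where $F^*$ depends only on $\tau,C$ and satisfies $(\tau+1)C\le F^*<(2\tau+1)(C+1)$. For every $N$ and $\varepsilon\in(0,1/2]$, a simple scheme of bandwidth $10\tau/\varepsilon$ is within a factor $1/(1-\varepsilon)$ of every code of bandwidth $\tau$, up to an additive $O(\tau\log(NM)/\varepsilon)$ per timeslot. A computationally unbounded learner that starts with empty caches attains both guarantees over $T$ timeslots with extra regret $O(\sqrt{T\log T})$.

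## 1 Introduction

A wireless recommendation system loses payoff for two reasons: it does not know what its users like, and it lacks the bandwidth to send each user her favorite message. Song, Fragouli and Shah (2018) formalized this by splitting the total regret into a learning regret $R(T)$ and a broadcasting exploitation regret $B(T)$. They bounded the first term by a logarithm of $T$. The second term is in general linear in $T$, so it governs the long run. They evaluated it for three example payoff structures and remarked that pre-downloaded content and coded transmissions can reduce it.

The goal of this paper is to determine this term for every payoff structure, when caching and coding are allowed.

The difficulty is that the server chooses the demands. After seeing all the contexts, it can steer users toward messages that happen to combine well in a code, and it can leave inconvenient users unserved. Converse proofs for coded caching average over demand vectors that the code is obliged to deliver. A recommendation system has no such obligation.

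Our main contribution is to show that this freedom is asymptotically worthless. Under the assumptions of Section 2 (in particular, exchangeable contexts and long messages), we prove the following for arbitrary, possibly nonlinear, codes.

- **Any number of users (Theorem 1).** One can apply coded caching to a fixed core of messages and send a few other messages uncoded. With $10/\varepsilon$ times the bandwidth, this matches every code up to a factor $1/(1-\varepsilon)$ and an additive $O(\tau\log(NM)/\varepsilon)$ per timeslot. The $\log M$ term is necessary for this scheme.
- **Exact separation (Theorem 2).** For fixed $M,\tau,C$ and $N\to\infty$, it is optimal to choose a menu and give each user her favorite message in it. No extra bandwidth is needed. For i.i.d. contexts, the delivery system affects the limiting regret only through one integer $F^*(\tau,C)$.
- **Learning (Theorem 3).** Both guarantees hold with unknown payoffs, unknown arrivals and initially empty caches, at an extra cost of $O(\sqrt{T\log T})$. We make no claim of computational efficiency.

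The integer $F^*$ is the largest library that classical coded caching can serve to arbitrarily many users. For uncoded cache contents it follows from published results, and equals $(\tau+1)C$ whenever $e^C\ge\tau C+1$. For unrestricted contents we locate it only within a factor $2(1+1/C)$.

**Related Work.** Song and Fragouli (2018) study coded recommendation when side information is given rather than designed, and show that it is hard to approximate. Lee et al. (2023) and Lu and Zhang (2026) study bandits with latent structure and no bandwidth limit.

Coded caching is due to Maddah-Ali and Niesen (2014, 2015). Yu, Maddah-Ali and Avestimehr (2018, 2019) found its rate exactly for uncoded placement, and within a factor $2.00884$ in general. The closest results to Theorem 1 are those of Ji et al. (2017) and Zhang, Lin and Wang (2018). They show that coding over popular files and sending the rest uncoded is order-optimal when independent requests must all be met. Our Algorithm 1 has the same architecture. What is new is the converse, which allows arbitrary payoffs, correlated contexts and demands chosen by the server.

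Joint caching and recommendation has been studied for edge caches (Sermpezis et al. 2017; Tsigkari and Spyropoulos 2020). Other work learns file popularities (Blasco and Gündüz 2014; Bahadori, Shariatpanahi and Bahrak 2026). We know of no earlier converse for recommendation over arbitrary caching codes.

Several tools are borrowed. Lemma 2 uses the entropy telescoping familiar from caching converses. Lemma 3 adapts the disambiguation argument of Alon et al. (2021), and a related covering lemma is due to Kerr and Li (2007). Daniely, Schapira and Shahaf (2015) use shattering in a similar spirit to limit allocation mechanisms. Algorithm 2 uses optimism with the doubling rule of Jaksch, Ortner and Auer (2010).

## 2 System Model and Problem Formulation

**Contextual Broadcast Bandit Framework.** There are $M\ge2$ messages, $K$ contexts and $N$ users. At timeslot $t$ the server observes the context vector $x_t\in[1:K]^N$ and serves a vector $a_t\in[0:M]^N$, where $0$ means no message. Serving $m$ in context $k$ yields an observed payoff in $[0,1]$, drawn independently from a fixed law with mean $\mu(k,m)$. We set $\mu(k,0)=0$. The gaps of a message $m$ and of a set $S\subseteq[1:M]$ are
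$$g(k,m)=\max_{m'}\mu(k,m')-\mu(k,m),\qquad g(k,S)=\min_{m\in S\cup\{0\}}g(k,m).$$
The total regret is $L(T)=\mathbb E\sum_{t\le T}\sum_n g(x_t(n),a_t(n))$.

The vectors $x_t$ are i.i.d. over time. The *arrival pattern* $y=(y_1,\dots,y_K)$ counts the users in each context and may have any distribution. We assume that users are *exchangeable*: given $y$, all arrangements of the contexts among the users are equally likely. We speak of *i.i.d. contexts* when the $N$ contexts within a timeslot are also independent.

**Caches and Coded Broadcasts.** The messages $W=(W_1,\dots,W_M)$ are strings of $P$ bits, and $\tau,C\ge1$ are integers. A *placement* gives each user $n$ a cache $Z_n$ of $CP$ bits, which is an arbitrary function of $W$. It is *uncoded* if every cache is a subset of the message bits.

A vector $a$ is *deliverable* under a placement if there is a $\tau P$-bit function $X$ of $W$ such that $(X,Z_n)$ determines $W_{a(n)}$ whenever $a(n)\ne0$.

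Caches start empty, and a user can update hers only from its old content and the current broadcast. The server's decisions do not depend on the message bits, and announcing them is free. Our converses hold for every $P$. Our schemes may choose $P$, and Algorithm 1 takes it exponential in $N$.

**Broadcasting Exploitation Regret.** Define
$$B^*=\min_{P,\ \text{placement}}\ \mathbb E\min_{a\text{ deliverable}}\sum_{n=1}^N g(x(n),a(n)).$$
The minimum exists because there are finitely many possible sets of deliverable vectors. The placement in force at time $t$ is independent of $x_t$, so every policy satisfies
$$L(T)\ge TB^*.\tag{1}$$
This holds even if the policy knows all distributions and can refill the caches for free between timeslots. Thus $TB^*$ plays the role of $B(T)$.

**Menus.** A *menu* is a set $S\subseteq[1:M]$. A placement *offers* $S$ to a set $\mathcal N$ of users if every vector in $S^{\mathcal N}$ extends to a deliverable vector.

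A nonempty family $\mathcal S$ of menus is *feasible* if, for every number of users, a single placement offers each $S\in\mathcal S$ to all of them. Feasibility depends only on $M,\tau,C$. A server that picks the best menu of $\mathcal S$ in each timeslot has regret
$$B(\mathcal S)=\mathbb E\min_{S\in\mathcal S}G_y(S),\qquad G_y(S)=\sum_k y_k\,g(k,S).$$
Let $B_{\rm menu}$ be the minimum of $B(\mathcal S)$ over feasible families.

Let $F^*=F^*(\tau,C)$ be the largest $F$ such that an entire library of $F$ messages can be offered to arbitrarily many users. A family $\{S\}$ is feasible exactly when $|S|\le F^*$, because the other messages can be ignored or fixed to zero. For i.i.d. contexts, put
$$b(F)=\min_{|S|\le F}\mathbb E\,g(x(1),S).$$

**Problem Formulations.** We ask:

1. Does one simple scheme compete with all codes, for all payoffs and all $N$? (Section 3)
2. What is the exact regret per user when $N$ is large? (Section 4)
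3. Can these values be reached while learning? (Section 5)

## 3 Broadcasting with a Coded Core

**Algorithm 1 Description.** The parameters are integers $q\ge1$ and $s\ge0$, and a *core* $Q\subseteq[1:M]$ with $|Q|\le qC$. Let $\gamma=1/q$ and let $q^N$ divide $P$. The core is handled by the code of Maddah-Ali and Niesen (2015).

*Algorithm 1: Coded Core with Uncoded Extras*

- *Placement.* Cut each $W_m$ with $m\in Q$ into pieces $W_{m,J}$, $J\subseteq[1:N]$, of length $\gamma^{|J|}(1-\gamma)^{N-|J|}P$. User $n$ stores the pieces with $n\in J$.
- *Recommendation.* Choose a set $A$ with $|A|\le s$ minimizing $G_y(Q\cup A)$. Let $a(n)$ be the best message of $Q\cup A$ for user $n$.
- *Delivery.* Send the messages of $A$ uncoded. For each nonempty $J$, send the XOR of the pieces $W_{a(n),J\setminus\{n\}}$ over those $n\in J$ with $a(n)\in Q$.

Each cache holds $\gamma|Q|P\le CP$ bits. A user in $J$ knows all terms of the XOR for $J$ except her own, so she recovers every piece she lacks. Measured in messages, the XORs have total length
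$$\sum_{J\neq\emptyset}\gamma^{|J|-1}(1-\gamma)^{N-|J|+1}\le q-1.$$
The bandwidth is therefore at most $q-1+s$, whatever $N$ is. The regret per timeslot is
$$B(Q,s)=\mathbb E\min_{|A|\le s}G_y(Q\cup A).$$

**Algorithm 1 Performance.** Appendix B proves the following.

**Theorem 1.** *Consider any $N,K,M$, any payoffs and any exchangeable arrivals. Let $B^*$ be the optimum at bandwidth $\tau$ and cache size $C$.*

*(a) For every $\varepsilon\in(0,1/2]$ there is a core with $|Q|\le2\lceil4\tau/\varepsilon\rceil C$ and*
$$(1-\varepsilon)\,B(Q,2\tau-1)\le B^*+2+\frac{4\tau\ln(NM)}{\varepsilon}.$$
*Algorithm 1 runs on it with cache size $C$ and bandwidth at most $10\tau/\varepsilon$.*

*(b) For i.i.d. contexts there is a core with $|Q|\le4\tau C$ and*
$$B(Q,2\tau-1)\le B^*+\sqrt{8N\tau\ln(NM+1)}.$$
*Algorithm 1 runs on it with cache size $C$ and bandwidth at most $6\tau-2$.*

Regret per timeslot ranges from $0$ to $N$, so for fixed $\varepsilon$ the additive terms are small once $N\gg\tau\log(NM)$.

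The core in (a) is read off the caches of a few randomly chosen users, without reference to the arrival pattern. As these users are inspected one by one, a single broadcast can give them fewer than $2\tau$ distinct messages outside the growing core. The proof transfers this limit from the sample to the whole population.

No constant factor in bandwidth lets Algorithm 1 dispense with the $\log M$ term. The next proposition, proved in Appendix C, shows this.

**Proposition 1.** *Fix integers $s,F\ge1$, and let $\tau=1$ and $C=4s$. For all large multiples $N$ of $4s$ there is an instance with $M\le4^N$ and $B^*=0$, in which every core with $|Q|\le F$ has $B(Q,s)\ge(8s)^{-F}N/2$.*

## 4 Separating Recommendation from Delivery

We now compare schemes at equal bandwidth. A general code may favor different users under different arrival patterns, and may make one user's options depend on all the other contexts. The following theorem, proved in Appendix D, shows that neither helps in the limit.

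**Theorem 2.** *Fix $M,\tau,C$ and let $\alpha=2^{-M-2}$. There is a constant $c=c(M,\tau,C)$ such that the following hold for all $N$, all $K$ and all payoffs.*

*(a) For all exchangeable arrivals,*
$$B_{\rm menu}-cN^{1-\alpha}\le B^*\le B_{\rm menu}.$$

*(b) For i.i.d. contexts,*
$$Nb(F^*)-c\sqrt N\ln(2N)\le B^*\le Nb(F^*).$$

*Both statements also hold if $B^*$, feasibility and $F^*$ are all defined using only uncoded placements.*

The constant $c$ is not explicit. The theorem splits the design into two independent questions. Which families are feasible is a coding question that involves no payoffs. Which feasible family is best is a recommendation question that involves no codes. Appendix E gives the following answers to the first question.

**Proposition 2.**

*(a) If $0\le s\le\tau$ and $|Q|\le(\tau-s+1)C$, then $\{Q\cup A:|A|\le s\}$ is feasible. Conversely, every feasible family has a core $Q$ with $|Q|\le4\tau C$ such that $|S\setminus Q|\le2\tau-1$ for all its menus $S$.*

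*(b) $(\tau+1)C\le F^*<(2\tau+1)(C+1)$.*

*(c) For uncoded placements, $F^*$ is the largest $F\ge C$ with*
$$(F/C-1)\left(1-(1-C/F)^F\right)\le\tau.$$
*It equals $(\tau+1)C$ if $e^C\ge\tau C+1$.*

Parts (b) and (c) come from known results and arguments in coded caching. By part (a), for fixed $M,\tau,C$, Algorithm 1 with bandwidth $6\tau-2$ has regret at most $B^*+o(N)$ under all exchangeable arrivals.

The error in Theorem 2(a) cannot be $o(N)$ uniformly in $M$. Propositions 1 and 2(a), with $s=1$ and $F=16$, give instances with $M\le 4^N$, $B^*=0$ and $B_{\rm menu}=\Omega(N)$.

## 5 Learning from Empty Caches

**Algorithm 2 Description.** The input is a finite list $\mathfrak F$ of families that are feasible at the learner's bandwidth. Each comes with a placement that can be loaded in $\ell\ge1$ timeslots. Concatenating codes lets them share one value of $P$.

At bandwidth $\tau$, any placement can be loaded in $\lceil NC/\tau\rceil$ timeslots by sending the cache contents one after another. The placement of Algorithm 1 needs at most $2C$ timeslots, since it suffices to send the core uncoded.

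For a table $U\in[0,1]^{K\times M}$, set $U(k,0)=0$ and
$$V_U(x,\mathcal S)=\max_{S\in\mathcal S}\sum_n\max_{m\in S\cup\{0\}}U(x(n),m).$$
Let $\Lambda=\ln(2MKNT)$. An epoch that starts at time $t_e$ runs as follows.

*Algorithm 2: Optimistic Menus*

- *Estimation.* Let $z(k,m)$ be the number of payoffs observed so far for $(k,m)$, and $\bar r(k,m)$ their mean. Fix $U=\min\{1,\bar r+\sqrt{\Lambda/z}\}$ for the epoch, with $U=1$ where $z=0$.
- *Loading.* Choose $\mathcal S\in\mathfrak F$ maximizing $\sum_{t<t_e}V_U(x_t,\mathcal S)$. Spend $\ell$ timeslots loading its placement.
- *Serving.* In each later timeslot $t$, serve a menu and messages that attain $V_U(x_t,\mathcal S)$. Then end the epoch if $t\ge2t_e$, or if some pair $(k,m)$ now has at least $\max\{1,2z(k,m)\}$ observations.

**Algorithm 2 Performance.** Appendix F proves the following.

**Theorem 3.** *Let $\sigma=\sqrt N$ for i.i.d. contexts and $\sigma=N$ for general exchangeable arrivals. Algorithm 2 satisfies*
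$$L(T)\le T\min_{\mathcal S\in\mathfrak F}B(\mathcal S)+O\!\left(\sigma\sqrt{T(MK\Lambda+\ln|\mathfrak F|)}+\ell NMK\Lambda\right).$$

**Regret vs. Bandwidth Trade-off.** Let $\mathfrak F$ consist of all feasible families. This list is finite, although we do not know it explicitly. Then Algorithm 2 has
$$\limsup_{T\to\infty}L(T)/T\le B^*+cN^{1-\alpha},$$
and by (1) no policy does better than $B^*$. In particular, for i.i.d. contexts, the best long-run regret per user and timeslot tends to exactly $b(F^*)$ as $N\to\infty$.

For an explicit learner, let $\mathfrak F$ contain one family $\{Q\cup A:|A|\le2\tau-1\}$ for each core of the size in Theorem 1. Then $\ln|\mathfrak F|\le M$ and $\ell=2C$. The guarantees of Theorem 1 hold with extra regret $O(\sigma\sqrt{MKT\Lambda}+CNMK\Lambda)$.

Two settings considered by Song, Fragouli and Shah illustrate the result.

1) *Borda scores.* Take $K=M$, uniform i.i.d. contexts and $\mu(k,m)=1-((m-k)\bmod M)/M$. A menu of $F\le M$ messages cuts the cycle into arcs of lengths $l_i$, and has mean gap $\sum_i l_i(l_i-1)/(2M^2)$. Hence $b(F)=1/(2F)+O(1/M)$. For large $M$, the limiting regret per user is $\Theta(1/(\tau C))$, compared with about $1/(2\tau)$ without caches.

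2) *Latent content types.* Suppose that $\mu$ has at most $L\le M$ distinct columns. If $L\le F^*$, Algorithm 2 with $\mathfrak F=\{\{S\}:|S|\le L\}$ has total regret $O(\sqrt{T\log T})$ for every $N$. If $L>F^*$, the Borda instance on $L$ types has $b(F^*)>0$, so every policy has regret $\Omega(NT)$ for large $N$. Thus sublinear *total* regret is achievable for all $N$ and all such instances exactly when $L\le F^*$.

## Appendix A: A Lower-Tail Bound

Call $Y=\sum_n f_n(x(n))$ a *separable sum* if each $f_n$ is a fixed function with values in $[0,1]$.

**Lemma 1.** *Let $x$ be a uniformly random arrangement of a fixed pattern, or have independent entries. Let $\lambda\in(0,1]$.*

*(a) If $Y$ is a separable sum and $\Pr\{E\}\ge e^{-h}$, then $\mathbb E[Y\mid E]\ge(1-\lambda)\mathbb EY-h/\lambda$.*

*(b) The minimum of at most $e^h$ separable sums, each of mean at least $v$, has mean at least $(1-\lambda)v-h/\lambda$.*

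*Proof.* Carlen, Lieb and Loss (2006) proved that an $N\times N$ matrix with rows $r_n$ has permanent of absolute value at most $N!\,N^{-N/2}\prod_n\|r_n\|_2$. For a random arrangement this gives
$$\mathbb Ee^{-\lambda Y}\le\prod_n\left(\mathbb Ee^{-2\lambda f_n(x(n))}\right)^{1/2}.$$
For independent entries the same bound follows from Jensen's inequality. Since $e^{-2\lambda f}\le1-2\lambda(1-\lambda)f$ for $f\in[0,1]$, we get
$$\mathbb Ee^{-\lambda Y}\le e^{-\lambda(1-\lambda)\mathbb EY}.$$
Conditioning on $E$ raises this bound by a factor of at most $e^h$. So does replacing $Y$ by a minimum of $e^h$ sums. In each case, apply $\mathbb EY'\ge-\lambda^{-1}\ln\mathbb Ee^{-\lambda Y'}$ to the resulting variable $Y'$. ∎

## Appendix B: Proof of Theorem 1

Fix a placement and a rule $x\mapsto a$ that attain $B^*$. Take $W$ uniform, and measure entropy in units of $P$ bits.

**Building the core.** Let $n_1,\dots,n_u$ be users, possibly repeated, and put $Z^j=(Z_{n_1},\dots,Z_{n_j})$. Set $Q_0=\emptyset$. To obtain $Q_j$, start from $Q=Q_{j-1}$. While some nonempty set $D$ disjoint from $Q$ satisfies $H(W_D\mid Z^j,W_Q)\le|D|/2$, add the first such $D$, in a fixed order, to $Q$.

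The set $Q_j$ depends only on the placement and on $n_1,\dots,n_j$. By induction and the chain rule, $H(W_{Q_j}\mid Z^j)\le|Q_j|/2$. Hence $|Q_j|=H(W_{Q_j})\le jC+|Q_j|/2$, that is,
$$|Q_j|\le2jC.\tag{2}$$
The stopping rule gives
$$H(W_D\mid Z^j,W_{Q_j})>|D|/2\quad\text{for every nonempty }D\text{ disjoint from }Q_j.\tag{3}$$

**Lemma 2.** *Let $a$ be deliverable and let $J\subseteq[1:u]$. Suppose that the messages $m_j=a(n_j)$, $j\in J$, are distinct and satisfy $m_j\notin Q_j\cup\{0\}$. Then $|J|\le2\tau-1$.*

*Proof.* Assume $J\neq\emptyset$ and let $X$ deliver $a$. For $j\in J$, let $i(j)\ge j$ be the largest $i\le u$ with $m_j\notin Q_i$. Put
$$D_i=\{m_j:i(j)=i\},\qquad Y_i=(Z^i,W_{Q_i}),\qquad Y_{u+1}=W.$$
The set $D_i$ is disjoint from $Q_i$. The pair $(X,Y_i)$ determines $W_{D_i}$, because each message of $D_i$ is decoded by one of $n_1,\dots,n_i$. Also $Y_{i+1}$ determines both $Y_i$ and $W_{D_i}$. Therefore
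$$H(X\mid Y_i)=H(W_{D_i}\mid Y_i)+H(X\mid Y_i,W_{D_i})\ge H(W_{D_i}\mid Y_i)+H(X\mid Y_{i+1}).$$
Summing over $i$ and using (3) gives $\tau\ge H(X)>|J|/2$. ∎

**Proof of (a).** Let $u=\lceil4\tau/\varepsilon\rceil$ and $\lambda=\varepsilon/2$. Draw $n_1,\dots,n_u$ independently and uniformly from $[1:N]$.

Fix an arrival pattern $y$. All events below are sets of arrangements of $y$. Let $\phi(x)=\sum_ng(x(n),a(n))$, and let $\phi_y\le N$ be its mean given $y$. By Markov's inequality, the event $E_0=\{\phi\le\phi_y+1\}$ has probability at least $1/(N+1)$.

Set $A_0=\emptyset$. For $j=1,\dots,u$, put $S_j=Q_j\cup A_{j-1}$ and proceed as follows.

- Step $j$ is *active* if some $m\in[1:M]\setminus S_j$ has $\Pr\{a(n_j)=m\mid E_{j-1}\}\ge1/(NM)$. Take the least such $m$, and set $A_j=A_{j-1}\cup\{m\}$ and $E_j=E_{j-1}\cap\{a(n_j)=m\}$.
- Otherwise step $j$ is *quiet*, and we set $A_j=A_{j-1}$ and $E_j=E_{j-1}$.

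The event $E_u$ is nonempty, so one deliverable vector agrees with all the active steps. By Lemma 2 there are at most $2\tau-1$ active steps. Hence $|A_u|\le2\tau-1$. Since $N+1\le NM$, we also have
$$\Pr\{E_j\}\ge e^{-h}\quad\text{for all }j,\qquad h=2\tau\ln(NM).$$

Now fix $j$ and $n_1,\dots,n_{j-1}$, which determine $E_{j-1}$ and $A_{j-1}$. Let $S(n)$ be the value of $S_j$ when $n_j=n$. Let $I$ be the set of users $n$ for which step $j$ would be quiet. Consider the separable sum
$$Y=\sum_{n\in I}g(x(n),S(n)).$$
For $n\in I$ we have $\Pr\{a(n)\notin S(n)\cup\{0\}\mid E_{j-1}\}\le1/N$. Outside that event, $g(x(n),S(n))\le g(x(n),a(n))$. Since $E_{j-1}\subseteq E_0$, it follows that
$$\mathbb E[Y\mid E_{j-1}]\le\phi_y+2.$$
On the other hand, exchangeability gives
$$\mathbb EY=\frac1N\sum_{n\in I}G_y(S(n))=\mathbb E_{n_j}\!\left[\mathbb I_{\{j\text{ quiet}\}}\,G_y(S_j)\right].$$
By Lemma 1(a),
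$$(1-\lambda)\,\mathbb E_{n_j}\!\left[\mathbb I_{\{j\text{ quiet}\}}\,G_y(S_j)\right]\le\phi_y+2+h/\lambda.\tag{4}$$

At least $u-2\tau$ steps are quiet. Moreover $S_j\subseteq Q_u\cup A_u$, so $G_y(S_j)\ge G_y(Q_u\cup A_u)$. Averaging (4) over $n_1,\dots,n_{j-1}$ and then over $j$ gives
$$\left(1-\frac{2\tau}u\right)(1-\lambda)\,\mathbb E_{n_1,\dots,n_u}\min_{|A|\le2\tau-1}G_y(Q_u\cup A)\le\phi_y+2+\frac h\lambda.$$
The core $Q_u$ does not depend on $y$. We can therefore average over $y$ and then fix the best sequence $n_1,\dots,n_u$. The factor on the left is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$, which proves the inequality.

By (2), Algorithm 1 can use $q=2u$. Its bandwidth is at most $2u+2\tau-2\le10\tau/\varepsilon$. ∎

**Proof of (b).** Given a deliverable $a$, build a sequence of users and a set $A$, both initially empty. Let $Q(n)$ denote the core of the current sequence with user $n$ appended. While some $n$ has $a(n)\notin Q(n)\cup A\cup\{0\}$, append $n$ to the sequence and add $a(n)$ to $A$.

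By Lemma 2 this stops after at most $2\tau-1$ steps. At that point every nonzero $a(n)$ lies in the menu $Q(n)\cup A$. By (2), this menu has size at most $F=4\tau C+2\tau-1$.

The $N$ menus are determined by the sequence of chosen pairs $(n,a(n))$. There are at most $e^h$ such sequences, where $h=2\tau\ln(NM+1)$. Thus $\phi(x)$ is at least the minimum of $e^h$ separable sums, each of mean at least $Nb(F)$.

Lemma 1(b) with $\lambda=\sqrt{h/N}$ gives $B^*\ge Nb(F)-2\sqrt{Nh}$; this bound is trivial if $h>N$. Finally, split the best menu of at most $F$ messages into a core $Q$ of size at most $4\tau C$ and at most $2\tau-1$ extras. Then $B(Q,2\tau-1)\le Nb(F)$. Taking $q=4\tau$ gives bandwidth at most $6\tau-2$. ∎

## Appendix C: Proof of Proposition 1

Let $\mathcal T$ be the collection of subsets of $[1:N]$ of size $N/(4s)$. There are *private* messages $(n,i)\in[1:N]\times[0:C-1]$ and *special* messages $(D,R)\in\mathcal T^2$. Thus $M\le4^N$ for large $N$.

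The contexts are the pairs $(D,r)\in\mathcal T\times[1:N]$. Context $(D,r)$ has payoff $1$ for the following messages, and payoff $0$ for all others:

- the private messages $(n,i)$ with $n\notin D$ and $r\equiv i\pmod C$;
- the special messages $(D,R)$ with $r\in R$.

In each timeslot $D$ is uniform, and the contexts $(D,1),\dots,(D,N)$ arrive in random order.

Let user $n$ cache the $C$ messages $(n,i)$. This satisfies all users outside $D$. One special message satisfies all users in $D$, so $B^*=0$.

Now let $|Q|\le F$. Suppose that $D$ contains every user named in a private message of $Q$, and that $Q$ contains no message $(D,R)$. For $N\ge8sF$ this has probability at least $(8s)^{-F}-F/|\mathcal T|$. In that case the core satisfies nobody. Each of the $s$ extras satisfies at most $N/(4s)$ users, so the regret is at least $3N/4$. The claim follows because $|\mathcal T|\to\infty$. ∎

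## Appendix D: Proof of Theorem 2

The upper bounds follow from the definition of feasibility. For the lower bounds, we cover the deliverable vectors by a small number of products of menus.

**Lemma 3.** *Fix a placement, a set $\mathcal N\subseteq[1:N]$, and a family $\mathcal S$ containing all menus of size at most one. Suppose that no menu outside $\mathcal S$ is offered to a subset of $\mathcal N$ of size greater than $d$. Then the restrictions of the deliverable vectors to $\mathcal N$ are covered by at most*
$$\exp\!\left(M2^Md\ln^2(NM+1)\right)$$
*boxes $\prod_{n\in\mathcal N}(S_n\cup\{0\})$, with every $S_n\in\mathcal S$.*

*Proof.* For $\mathcal D\subseteq[0:M]^{\mathcal N}$, let $w_S(\mathcal D)$ count the sets $I\subseteq\mathcal N$ such that every vector in $S^I$ extends to a member of $\mathcal D$. Put
$$w(\mathcal D)=\prod_{S\notin\mathcal S}w_S(\mathcal D),\qquad\mathcal D_{n,m}=\{a\in\mathcal D:a(n)=m\}.$$
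Each $w_S$ is monotone in $\mathcal D$. It is at least $1$ when $\mathcal D\ne\emptyset$, since $I=\emptyset$ is then counted.

For $|S|\ge2$ and any $n\in\mathcal N$, we claim that
$$\sum_{m\in S}w_S(\mathcal D_{n,m})\le(|S|-1)\,w_S(\mathcal D).\tag{5}$$
A set $I$ counted on the left does not contain $n$, and is also counted by $w_S(\mathcal D)$. If it is counted for all $|S|$ values of $m$, then $I\cup\{n\}$ is counted by $w_S(\mathcal D)$ as well. Since $|S|\le2(|S|-1)$, this proves (5).

For nonempty $\mathcal D$, define
$$S_n(\mathcal D)=\{m\in[1:M]:w(\mathcal D_{n,m})>(1-1/M)\,w(\mathcal D)\}.$$
This menu belongs to $\mathcal S$. Otherwise, apply (5) to $S=S_n(\mathcal D)$. Some $m\in S$ has $w_S(\mathcal D_{n,m})\le(1-1/M)w_S(\mathcal D)$. No other factor of $w$ increases, which contradicts $m\in S_n(\mathcal D)$.

Now let $\mathcal D$ be the set of restricted deliverable vectors. By hypothesis, $w(\mathcal D)\le(N+1)^{2^Md}$. Take any $a\in\mathcal D$. While some $n$ has $a(n)\notin S_n(\mathcal D)\cup\{0\}$, replace $\mathcal D$ by $\mathcal D_{n,a(n)}$.

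Each step keeps $a$ in $\mathcal D$ and multiplies $w$ by at most $1-1/M$. There are therefore at most $r=M2^Md\ln(N+1)$ steps. At the end, $a$ lies in the box with sides $S_n(\mathcal D)\cup\{0\}$. This box is determined by the sequence of chosen pairs $(n,a(n))$, and there are at most $(NM+1)^r$ such sequences. ∎

A family that one placement offers to $n$ users can also be offered to fewer users. There are finitely many families. Hence there is $n_0=n_0(M,\tau,C)$ such that any family offered by one placement to at least $n_0$ users is feasible. We may assume $N>n_0$ by enlarging $c$. Fix a placement attaining $B^*$.

**Proof of (b).** Apply Lemma 3 with $\mathcal N=[1:N]$, $\mathcal S=\{S:|S|\le F^*\}$ and $d=n_0$. The regret in a timeslot is at least the minimum, over the boxes, of $\sum_ng(x(n),S_n)$. Each of these sums has mean at least $Nb(F^*)$. There are at most $e^h$ of them, where $h=M2^Mn_0\ln^2(NM+1)$. As in Appendix B, Lemma 1(b) gives $B^*\ge Nb(F^*)-2\sqrt{Nh}$. ∎

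**Proof of (a).** Let $\delta=(n_0/N)^{1/(2^M+1)}$. For a nonempty set $\mathcal N$ of users, let $\mathcal S(\mathcal N)$ be the family of all menus offered to it. This family contains all menus of size at most one, and can only grow when $\mathcal N$ shrinks.

We first split the users into groups. While at least $\delta N$ users remain, do the following.

1. Let $\mathcal N$ be the set of remaining users.
2. While some $S\notin\mathcal S(\mathcal N)$ is offered to a subset of $\mathcal N$ of size at least $\delta|\mathcal N|$, replace $\mathcal N$ by that subset.
3. Remove $\mathcal N$ as a group.

Every replacement in step 2 enlarges $\mathcal S(\mathcal N)$, so there are at most $2^M$ replacements per group. Each group therefore has size at least $\delta^{2^M+1}N=n_0$, and its family $\mathcal S(\mathcal N)$ is feasible. The groups and their families do not depend on $y$.

Apply Lemma 3 to a group $\mathcal N$, with family $\mathcal S(\mathcal N)$ and $d=\delta|\mathcal N|$. Given $y$, the separable sum $\sum_{n\in\mathcal N}g(x(n),S_n)$ of each box has mean
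$$\frac1N\sum_{n\in\mathcal N}G_y(S_n)\ge\frac{|\mathcal N|}N\min_{S\in\mathcal S(\mathcal N)}G_y(S).$$
Use Lemma 1(b) with $\lambda=\sqrt\delta$, and average over $y$. The expected regret of the group is at least
$$\frac{|\mathcal N|}NB_{\rm menu}-\sqrt\delta\,|\mathcal N|\left(1+M2^M\ln^2(NM+1)\right).$$
The groups contain all but $\delta N$ users, and $B_{\rm menu}\le N$. Summing over groups gives
$$B^*\ge B_{\rm menu}-\sqrt\delta\,N\left(2+M2^M\ln^2(NM+1)\right).$$
This proves (a), because $\sqrt\delta=O(N^{-1/(2^{M+1}+2)})$ and $1/(2^{M+1}+2)>\alpha$. ∎

Deleting users or messages preserves uncoded placement, so the same proofs apply under that restriction.

## Appendix E: Proof of Proposition 2

**(a)** Algorithm 1 with $q=\tau-s+1$ proves feasibility. Conversely, take a placement that offers the family to $2\tau$ users, and let $Q=Q_{2\tau}$ be their core from Appendix B. By (2), $|Q|\le4\tau C$. If a menu had $2\tau$ messages outside $Q$, we could deliver a different one to each user, contradicting Lemma 2.

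**(b)** The lower bound is (a) with $s=0$. For the upper bound, suppose that a library of $F$ messages is offered to $2\tau+1$ users. For every demand vector $(d_j)$, the standard chain bound (Yu, Maddah-Ali and Avestimehr 2019) is
$$\tau\ge\sum_{j=1}^{2\tau+1}H(W_{d_j}\mid Y_j),\qquad Y_j=(Z_1,\dots,Z_j,W_{d_1},\dots,W_{d_{j-1}}).$$
It follows by telescoping $H(X\mid Y_j)$ as in Lemma 2.

Take the $d_j$ independent and uniform. We have $\sum_mH(W_m\mid Y_j)\ge F-H(Y_j)$ and $H(Y_j)<j(C+1)$. Averaging over the demands gives
$$\tau>2\tau+1-\frac{(2\tau+1)(\tau+1)(C+1)}F,$$
which is $F<(2\tau+1)(C+1)$.

**(c)** We use the theorem of Yu, Maddah-Ali and Avestimehr (2018). With $F\ge C$ messages, $n$ users and integer $r=nC/F$, the least worst-case bandwidth under uncoded placement is
$$\frac{\binom n{r+1}-\binom{n-\min\{n,F\}}{r+1}}{\binom nr}.$$
For other $r$ it is obtained by linear interpolation. It is attained with zero error for a suitable $P$.

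This optimum is nondecreasing in $n$, and the formula tends to
$$\rho(F)=(F/C-1)\left(1-(1-C/F)^F\right).$$
So $F$ messages can be offered to arbitrarily many users exactly when $\rho(F)\le\tau$. We have $\rho((\tau+1)C)\le\tau$. For $F=(\tau+1)C+1$ we have $\rho(F)>(\tau+1/C)(1-e^{-C})$, and the right side is at least $\tau$ when $e^C\ge\tau C+1$. ∎

## Appendix F: Proof of Theorem 3

Let $\bar V_U(\mathcal S)=\mathbb E_xV_U(x,\mathcal S)$ and $V^*=\max_{\mathcal S\in\mathfrak F}\bar V_\mu(\mathcal S)$. Then $L(T)-T\min_{\mathcal S\in\mathfrak F}B(\mathcal S)$ equals $TV^*$ minus the expected total payoff.

**Normal events.** By Hoeffding's inequality, with probability at least $1-1/(NT)$, the mean of the first $j$ payoffs of every pair $(k,m)$ is within $\sqrt{\Lambda/j}$ of $\mu(k,m)$, for all $j\le NT$. In every epoch we then have $U\ge\mu$, and $U-\mu\le2\sqrt{\Lambda/z}$ wherever $z\ge1$.

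Let $\Lambda'=MK\ln(NT+1)+\ln(2NT^2|\mathfrak F|)$. With probability at least $1-1/(NT)$, all $t\le T$, all $\mathcal S\in\mathfrak F$ and all tables $U$ satisfy
$$\left|\frac1t\sum_{t'\le t}V_U(x_{t'},\mathcal S)-\bar V_U(\mathcal S)\right|\le\eta(t):=\sigma\sqrt{\frac{\Lambda'}t}+\frac2T.\tag{6}$$
To see this, round $U$ to multiples of $1/(NT)$, which changes $V_U$ by at most $1/T$, and take a union bound. For general arrivals, apply Hoeffding's inequality to $t$ terms in $[0,N]$. For i.i.d. contexts, apply McDiarmid's inequality to the $Nt$ contexts, each of which changes the average by at most $1/t$.

**Decomposition.** Each completed epoch doubles the time, doubles a count, or makes a count positive. There are therefore $O(MK\Lambda)$ epochs, and the loading timeslots cost $O(\ell NMK\Lambda)$.

Whether $t$ is a serving timeslot is determined before $x_t$ arrives, as are $U$ and $\mathcal S$. The serving timeslots therefore contribute the expectation of
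$$\sum_{t\text{ serving}}\left(V^*-\bar V_U(\mathcal S)\right)+\sum_{t\text{ serving}}\sum_n(U-\mu)(x_t(n),a_t(n)).\tag{7}$$
Failure of the normal events adds $O(1)$ to this expectation. The last timeslot of each epoch adds at most $2N$ to (7). It remains to bound the other serving timeslots when the normal events hold.

Such a timeslot has $t_e<t<2t_e$, so $t_e-1\ge t/4$. By (6), the choice of $\mathcal S$ and the inequality $U\ge\mu$,
$$V^*-\bar V_U(\mathcal S)\le2\eta(t_e-1).$$
These terms sum to $O(\sigma\sqrt{\Lambda'T})$.

In such a timeslot, every served pair $(k,m)$ with $m\ne0$ has $z\ge1$, and its count stays below $2z$. Its $j$-th observation overall therefore adds at most $2\sqrt{2\Lambda/j}$ to the second sum in (7). Summing over $j$ and applying Cauchy–Schwarz over the $MK$ pairs gives $O(\sqrt{MKNT\Lambda})$.

Since $\sigma\ge\sqrt N$ and $\Lambda'=O(MK\Lambda+\ln|\mathfrak F|)$, these bounds add up to the statement of the theorem. ∎
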